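# Which Norms Admit a 1-Lipschitz Robust Statistic?

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise median ignores a minority of outliers, and it moves by at most $\Delta$ in $\ell_\infty$ when every input moves by at most $\Delta$. Ghazi, Kumar, Liu and Manurangsi used these two properties to obtain a linear-time algorithm for user-level private convex optimization. We determine which norms admit such a statistic, and how close the other norms can come.

In finite dimension there is a dichotomy. Either the space is isometric to $\ell_\infty^d$, or the best Lipschitz constant of a statistic tolerating an $\alpha$-fraction of outliers is $1+\Theta(\alpha)$. The upper bound is attained by one explicit algorithm in all norms. The lower bound, whose constant depends on the norm, already holds on bounded inputs for every statistic whose bias is a small constant times that of the mean. Among all Banach spaces, an exactly robust 1-Lipschitz statistic exists precisely in Grothendieck's $G$-spaces. As a consequence, robust aggregation of Euclidean gradients can preserve monotonicity up to condition number $\Theta(1/\alpha)$, and no further.

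## 1 Introduction

Many learning algorithms replace the average of a batch of gradients by a robust statistic. In distributed learning, this limits the damage done by faulty workers [YCKB18]. In user-level differential privacy, it limits the influence of a user whose data are unlike everyone else's [GKLM25]. Since the statistic is applied at every step, its response to small perturbations matters as much as its response to outliers.

For smooth convex losses, two runs of ordinary SGD with a suitable step size never move apart while they see the same data. This is the basis of stability analyses of generalization [HRS16] and privacy [FKT20]. The argument survives when the mean is replaced by a translation-equivariant map $T$ satisfying

$$\|T(x_1,\dots,x_B)-T(y_1,\dots,y_B)\|\le L\max_i\|x_i-y_i\| \tag{1}$$

with $L=1$. Any excess over $1$ can compound from step to step.

**Lipschitz Robust Statistics.** Ghazi, Kumar, Liu and Manurangsi [GKLM25] built their algorithm for user-level differentially private stochastic convex optimization (DP-SCO) on the fact that coordinate-wise medians and trimmed means have $L=1$ in $\ell_\infty$. They identified two obstacles to other geometries. No robust statistic with $L=1$ was known in $\ell_2$. Also, their debiasing step, which projects the mean toward the statistic, is not 1-Lipschitz there.

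The geometric median is not Lipschitz at all. The projection median has $L\le4/\pi$ in the plane [DK09], and the bound for it in [BBT12] grows with the dimension. Recently, Boudou, Le Bars, Gupta and Bellet [BLGB26] answered a question from [BLGB25] by showing that only affine rules preserve the monotonicity of convex gradients. Their theorem excludes $L=1$ in Euclidean space.

We ask the following question.

> *In which norms can a robust statistic be 1-Lipschitz? In the remaining norms, how much must it expand distances in order to tolerate $k$ outliers among $B$ points?*

### 1.1 Technical Challenges

**A Single Dataset Is Not an Obstruction.** A robust statistic with $L=1$ should lie in every ball that contains $B-k$ of the inputs. One might look for a dataset on which these balls have no common point. By Helly's theorem, there is none in $\mathbb R^d$ once $B>(d+1)k$. A lower bound for small $\alpha=k/B$ must therefore compare many datasets.

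**Errors Accumulate.** For $L=1$ in Euclidean space, one can show that the weight given to each input does not depend on the other inputs. For $L=1+\gamma$, the weights may drift. Following the drift one input at a time gives only $\gamma\ge 2^{-O(1/\alpha)}$ (see Lemma 4.4). Moreover, a deflection of size $\sqrt\gamma$ orthogonal to a unit displacement increases its length by only $O(\gamma)$. So the errors to be controlled can be much larger than $\gamma$.

### 1.2 Our Techniques and Contributions

**Key Idea: Trading Mass for Scale.** Scatter a random $q$-fraction of the inputs over a square of side $r$, and leave the rest at the origin. The expected mean depends only on $qr$. We show that, outside $\ell_\infty^d$, every nearly 1-Lipschitz statistic obeys an approximate form of the same law.

We then move from $(q,r)\approx(\alpha,1)$ to $(q,r)\approx(1,\alpha)$. At the first point, robustness forces the output to be small. At the second, translation equivariance forces it to be of order $\alpha$. Along a suitably bent curve, the error accumulated in between is only $O(\gamma)$.

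**Extending to Arbitrary Norms.** If the norm is not that of $\ell_\infty^d$, its dual ball has a nontrivial linear dependence among points at which it is at least as curved as a sphere. This dependence forces a two-dimensional section of each Jacobian block of $T$ to be nearly scalar. The rest of the proof uses only this property.

**Main Result and Implications.** Let $\Lambda(X,B,k)$ be the infimum of $L$ in (1) over statistics on $X$ that tolerate $k$ outliers (Definition 2.2).

**Theorem 1.1.** *Let $X$ be a real normed space of finite dimension $d\ge1$. If $X$ is linearly isometric to $\ell_\infty^d$, then $\Lambda(X,B,k)=1$ for all $1\le k<B/2$. Otherwise there is $c_X>0$ such that, for all $1\le k<B/2$,*

$$1+c_X\frac kB\ \le\ \Lambda(X,B,k)\ \le\ 1+96\,\frac kB .$$

Thus $\ell_\infty$ is, up to a linear change of coordinates, the only finite-dimensional norm in which the assumptions of [GKLM25] on the statistic can be met. For $\ell_p^d$, the constant $c_X$ can be taken independent of $d$. We also prove three related results.

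- The upper bound holds in every normed space, with debiasing built in (Theorem 3.1).
- In arbitrary dimension, exactly robust 1-Lipschitz statistics characterize $G$-spaces (Theorem 5.1).
- In Euclidean space, the largest condition number at which a robust statistic can preserve monotonicity is $\Theta(B/k)$ (Theorem 6.1).

**Comparison with Prior Work.** The closest result is the theorem of [BLGB26] mentioned above, which is qualitative and Euclidean. Theorem 1.1 covers every norm and gives the order of the loss. Our Lemma 4.4 can be viewed as an approximate version of their rigidity argument. The passage from its exponentially small bound to the optimal one is the main new step.

Kovalev [Kov24] studies which metric spaces have a Lipschitz *mixer*, which corresponds to $B=3$ and $k=1$ with any finite constant. Lindenstrauss and Wulbert [LW69] described $G$-spaces through closure under a specific pointwise operation. Theorem 5.1 assumes no pointwise structure.

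## 2 Preliminaries

Throughout, $X$ is a nonzero real normed space, $1\le k<B/2$, and $\alpha=k/B$. For $x\in X^B$, let $\|x\|_{\max}=\max_i\|x_i\|$.

**Definition 2.1 (Statistic).** A *statistic* is a map $T:X^B\to X$ with $T(x_1+z,\dots,x_B+z)=T(x)+z$ for all $x$ and $z$. We write $\operatorname{Lip}(T)\in[1,\infty]$ for the least $L$ satisfying (1).

**Definition 2.2 (Bias and Robustness).** Let

$$\operatorname{bias}_k(T,R)=\sup\{\|T(x)\|:\ \|x\|_{\max}\le R,\ \text{at most $k$ entries of $x$ are nonzero}\}.$$

We call $T$ *$k$-robust* if $\sup_R\operatorname{bias}_k(T,R)<\infty$, and *exactly $k$-robust* if this supremum is $0$.

The mean has bias $\alpha R$. We do not assume symmetry or scale equivariance. Suppose $T$ is exactly $k$-robust and $B-k$ inputs lie within $\Delta$ of $z$. Moving those inputs to $z$ shows that $\|T(x)-z\|\le\operatorname{Lip}(T)\Delta$. For $\operatorname{Lip}(T)=1$ and $k=\lceil B/2\rceil-1$, this is the ball property assumed in [GKLM25].

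**Notation.** We write $[N]=\{1,\dots,N\}$ and $Q=[0,1]^2$. For a $2\times2$ matrix $M$, the seminorm

$$\operatorname{dev}(M)=|M[1,2]|+|M[2,1]|+|M[1,1]-M[2,2]|$$

measures how far $M$ is from a scalar matrix. The median of an even number of reals is the average of the two middle values.

## 3 Main Algorithm

We begin with the upper bound.

**Theorem 3.1.** *In every normed space and for every $\varsigma\ge0$, Algorithm 1 computes a statistic $T$ using $O(B^2)$ norm evaluations, and:*

1. *$\operatorname{Lip}(T)\le 1+48k/(B-k)\le1+96\alpha$.*
2. *$\operatorname{bias}_k(T,R)\le3\varsigma$ for all $R$.*
3. *If the inputs have diameter at most $2\varsigma$, then $T(x)$ is their mean.*
4. *If $\varsigma=0$, then $T(ax)=aT(x)$ for all real $a$.*

> **Algorithm 1: Softly Trimmed Mean**
>
> **Input:** points $x_1,\dots,x_B$, outlier budget $k$, threshold $\varsigma\ge0$.
>
> 1. For each $i$, let $\rho_i$ be the $(B-k)$-th smallest of the $B$ numbers $\|x_i-x_j\|$, $j\in[B]$.
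> 2. Set $r=\max\{\varsigma,\min_i\rho_i\}$.
> 3. If $r=0$, return the point that occurs at least $B-k$ times.
> 4. Otherwise, set $w_i=\min\{1,\max\{0,3-\rho_i/r\}\}$ and return $\sum_iw_ix_i/\sum_iw_i$.

Scoring points by distances to their neighbors is a familiar idea in private aggregation [NRS07, TCK+22]. The feature we need is that at most $k$ weights are changing at any moment, and that the corresponding points lie within $O(r)$ of the output. The third property does the job of the debiasing step in [GKLM25], at no further cost in the Lipschitz constant. The proof is in Appendix A.

## 4 Lower Bound

We prove a trade-off between bias and expansion that involves only bounded inputs.

**Theorem 4.1.** *Let $X$ have finite dimension $d$ and not be linearly isometric to $\ell_\infty^d$. There is $c_X>0$ such that the following holds for all $1\le k<B/2$, $R>0$ and $\gamma\ge0$. If a statistic $T$ is $(1+\gamma)$-Lipschitz on $\{\|x\|_{\max}\le R\}$, then*

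$$\gamma+\frac{\operatorname{bias}_k(T,R)}R\ \ge\ c_X\,\alpha .$$

Reducing the bias from $\alpha R$ to $c_X\alpha R/2$ therefore costs as much, up to constants, as removing it. In user-level DP-SCO with $m$ samples per user, one wants bias $\tilde O(R/\sqrt m)$. The bound then gives $\gamma=\Omega(\alpha)$ once $m\ge\tilde\Omega(\alpha^{-2})$.

The proof reduces every norm to one planar problem.

**Definition 4.2 (Flat Map).** Let $P$ be a $C^1$ map from a neighborhood of $Q^N$ to $\mathbb R^2$, with Jacobian blocks $M_i=\partial P/\partial y_i$. We call $P$ *$(\gamma,b)$-flat* if the following hold on $Q^N$.

- **(F1)** $\sum_iM_i=I$.
- **(F2)** For every $S\subseteq[N]$ and $\theta\in(0,1]$, we have $\sum_{i\in S}\operatorname{dev}(M_i)\le\theta\sum_{i\in S}M_i[1,1]+\gamma/\theta$.
- **(F3)** $\|P(y)\|_\infty\le b$ whenever at most one $y_i$ is nonzero.

**Lemma 4.3 (Reduction).** *In the setting of Theorem 4.1, let $N=\lceil B/k\rceil$ and $b>\operatorname{bias}_k(T,R)/R$. Then a $(C_X\gamma,C_Xb)$-flat map on $Q^N$ exists, where $C_X$ depends only on $X$.*

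A flat map stays small when only a few inputs are nonzero.

**Lemma 4.4 (Few Outliers).** *If $P$ is $(\gamma,b)$-flat and $y\in Q^N$ has at most $j$ nonzero entries, then $\|P(y)\|_\infty\le6^j(b+103\gamma)$.*

To handle many nonzero inputs, we use an elementary inequality of Korn type. Let $\nu$ be the equal-weight mixture of five distributions: the uniform distribution on $Q$ and the uniform distributions on its four sides.

**Lemma 4.5 (Rigidity of the Square).** *There is an absolute constant $C_0\ge1$ with the following property. For a $C^1$ map $\psi=(f,g):Q\to\mathbb R^2$ of the variables $(s,t)$, put*

$$J=\int (f-f(0,0))\,d\nu,\qquad K=\int(s\,\partial_1f+t\,\partial_2f)\,d\nu,$$

$$W=\int\partial_1f\,d\nu,\qquad \mathcal E=\int\operatorname{dev}(D\psi)\,d\nu .$$

*Then $|J-K|\le C_0\mathcal E$ and $|W-2K|\le C_0\mathcal E$.*

In the application, $J$ is the effect of adding mass, $K$ is the effect of increasing the scale, and $W$ is the weight per unit mass of the scattered points. Comparing them yields the key estimate.

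**Lemma 4.6 (Mass versus Scale).** *If a $(\gamma,b)$-flat map on $Q^N$ exists, then $\gamma+b\ge c_0/N$, where $c_0>0$ is an absolute constant.*

These four lemmas are proved in Appendix B.

**Proof of Theorems 4.1 and 1.1.** Lemmas 4.3 and 4.6 give $C_X(\gamma+b)\ge c_0/N\ge c_0\alpha/2$. Letting $b$ decrease to $\operatorname{bias}_k(T,R)/R$ proves Theorem 4.1. For a $k$-robust statistic, letting $R\to\infty$ gives the lower bound in Theorem 1.1. The upper bounds come from the coordinate-wise median and Theorem 3.1. ∎

**Remark 4.7 (Dimension-Free Constants).** Suppose $\Pi$ is a norm-one linear projection of $X$ onto a subspace $Y$. Then $\Pi\circ T|_{Y^B}$ is a statistic on $Y$ whose bias and Lipschitz constant are at most those of $T$. Hence the constant for $\ell_p^2$ serves for all $\ell_p^d$ with $1<p<\infty$ and $d\ge2$. Likewise, the constant for $\ell_1^3$ serves for all $\ell_1^d$ with $d\ge3$.

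**Remark 4.8 (Equivariance).** Theorem 1.1 does not depend on translation equivariance. Let $T$ be any $L$-Lipschitz map with $\|T(x)-z\|\le b$ whenever $B-k$ inputs equal $z$. For each $x$, the function $z\mapsto T(x_1+z,\dots,x_B+z)-z$ is bounded. Averaging it with a translation-invariant mean on $X$ gives an $L$-Lipschitz, $k$-robust statistic.

## 5 Infinite Dimensions

A real Banach space is a *$G$-space* if it is linearly isometric to

$$\{f\in C(\Omega):\ f(\omega_a)=\lambda_af(\omega'_a)\text{ for all }a\}$$

for a compact Hausdorff space $\Omega$ and a family of triples $(\omega_a,\omega_a',\lambda_a)\in\Omega\times\Omega\times\mathbb R$. The notion is due to Grothendieck (see [LW69, Roy81]). Examples include $C(\Omega)$, $L_\infty$, and the space of null sequences.

**Theorem 5.1.** *Fix any $1\le k<B/2$. A real Banach space admits an exactly $k$-robust statistic with $\operatorname{Lip}(T)=1$ if and only if it is a $G$-space.*

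So if a space has a 1-Lipschitz statistic that ignores one outlier, for any batch size $B\ge3$, then it has a pointwise median that ignores any minority. The proof is in Appendix C.

## 6 Gradient Descent with Robust Statistics

In this section $X$ is Euclidean $\mathbb R^d$ with $d\ge2$, and smoothness and strong convexity refer to the Euclidean norm. Let $c>0$ be the absolute constant from Remark 4.7 for $p=2$. Given losses $f_1,\dots,f_B$, the aggregated gradient is

$$\mathcal G(x)=T(\nabla f_1(x),\dots,\nabla f_B(x)).$$

We say that $T$ *preserves monotonicity at condition number $\kappa>1$* if $\langle\mathcal G(x)-\mathcal G(y),x-y\rangle\ge0$ for all $x,y$ whenever the losses are $\mu$-strongly convex and $\kappa\mu$-smooth for some $\mu>0$.

**Theorem 6.1.**

1. *Algorithm 1 preserves monotonicity for $\kappa\le1+1/(48\alpha)$. No $k$-robust statistic does so for $\kappa>1+2/(c\alpha)$.*
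2. *For convex $\beta$-smooth losses and $0<\eta\le2/\beta$, the step $x\mapsto x-\eta\mathcal G(x)$ with Algorithm 1 is $(1+48\alpha\eta\beta)$-Lipschitz.*
3. *Let $T$ be $k$-robust and positively homogeneous, and let $\eta,\beta>0$. There are arbitrarily close points $x_0\ne y_0$ and a common sequence of batches of convex $\beta$-smooth quadratics such that the two trajectories satisfy*

$$\|x_t-y_t\|\ge(1+c\alpha\eta\beta/4)^t\,\|x_0-y_0\|\qquad\text{for all }t .$$

The theorem follows from an exact formula in terms of $\operatorname{Lip}(T)$.

**Lemma 6.2.** *Let $0\le\mu<\beta$, and put $a=(\beta+\mu)/2$ and $h=(\beta-\mu)/2$. For $\mu$-strongly convex, $\beta$-smooth losses, the map $x\mapsto\mathcal G(x)-ax$ is $h\operatorname{Lip}(T)$-Lipschitz. Moreover, over all such losses and all $x\ne y$,*

$$\inf\frac{\langle\mathcal G(x)-\mathcal G(y),x-y\rangle}{\|x-y\|^2}=a-h\operatorname{Lip}(T).$$

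Both proofs are in Appendix D.

## 7 Conclusion

Among finite-dimensional norms, only $\ell_\infty^d$ allows robustness without expansion. In every other norm, the necessary expansion is proportional to the fraction of outliers. We close with some limitations and questions.

- **Constants.** We have not optimized them, and our $c_X$ is small. It must tend to zero as $X$ approaches $\ell_\infty^d$, since the coordinate-wise median is then nearly 1-Lipschitz. We do not know its dependence on the Banach–Mazur distance, or the best Euclidean constant.
- **Private Optimization.** Theorem 6.1 shows that the iteration-sensitivity argument of [GKLM25] cannot be carried to $\ell_2$ by finding a better statistic. It is not a lower bound for DP-SCO. An algorithm might, for example, limit the number of steps at which expansion occurs.
- **Infinite Dimensions.** Theorem 5.1 settles when the constant $1$ is attained. We do not know whether every Banach space that is not a $G$-space has a gap of order $\alpha$.

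## A Proof of Section 3

Translation equivariance, the cost, and properties 3 and 4 are immediate from the algorithm. We record three facts, using that any two sets of $B-k$ indices intersect.

**(a)** We have $\|x_i-x_j\|\le\rho_i+\rho_j$, because some input is within $\rho_i$ of $x_i$ and within $\rho_j$ of $x_j$. So inputs of positive weight are within $6r$ of each other, and hence within $6r$ of $T(x)$.

**(b)** If $r>0$, at least $B-k$ weights equal $1$. Indeed, let $i^*$ minimize $\rho_i$. Each of the at least $B-k$ inputs within $\rho_{i^*}$ of $x_{i^*}$ has $\rho_i\le2\rho_{i^*}\le2r$.

**(c)** Suppose $B-k$ inputs lie within $\Delta$ of $z$. Then $r\le\max\{\varsigma,2\Delta\}$, and every input of positive weight is within $3r$ of one of these inputs. Therefore

$$\|T(x)-z\|\le\Delta+3\max\{\varsigma,2\Delta\}.$$

This also holds when $r=0$, since the output is then one of these inputs. Taking $\Delta=0$ proves property 2.

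For property 1, let $x(t)=x+t(y-x)$ for $t\in[0,1]$, and let $\Delta=\|x-y\|_{\max}$. The functions $\rho_i$ and $r$ are $2\Delta$-Lipschitz in $t$. Where $r>0$, all quantities are locally Lipschitz, and for almost every $t$,

$$\frac{d}{dt}T(x(t))=\frac{\sum_iw_i(y_i-x_i)+\sum_iw_i'\,\big(x_i(t)-T(x(t))\big)}{\sum_iw_i}.$$

At a point of differentiability, $w_i'=0$ if $w_i\in\{0,1\}$. By (b), at most $k$ indices remain. For these, $\rho_i<3r$, so

$$|w_i'|\le\frac{2\Delta}r+\frac{2\Delta\rho_i}{r^2}\le\frac{8\Delta}r.$$

By (a) and (b), the derivative has norm at most $\Delta(1+48k/(B-k))$. This finishes the proof if $r$ never vanishes.

Otherwise $\varsigma=0$. Let $t_0\le t_1$ be the first and last zeros of $r$. By (c), $T(x(t))$ is continuous at both, so the derivative bound integrates over $[0,t_0]$ and $[t_1,1]$. Some index belongs to the set of $B-k$ equal inputs at both $t_0$ and $t_1$. Hence $\|T(x(t_1))-T(x(t_0))\|\le(t_1-t_0)\Delta$. Adding the three bounds completes the proof. ∎

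## B Details of Lower Bound

### B.1 Proof of Lemma 4.3

In this proof, $C$ denotes constants that depend only on $X$.

**Choosing Functionals.** Identify $X$ and $X^*$ with $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. Let $\mathcal B^*$ be the unit ball of the dual norm $\|\cdot\|_*$. We use the classical device of farthest points. Call $u\in\mathcal B^*$ *round* if it maximizes $|u-p|$ over $\mathcal B^*$ for some $p\in\mathbb R^d$. Round points lie on the boundary, so $\|u\|_*=1$. The set of round points is symmetric.

For a round $u$ and any $v\in\mathcal B^*$, expanding $|v-p|^2\le|u-p|^2$ gives

$$|v-u|^2\le2\langle u-v,u-p\rangle.$$

Taking $v=0$ shows that $\langle u,u-p\rangle>0$. Put $z_u=(u-p)/\langle u,u-p\rangle$ and $C_u=2\langle u,u-p\rangle$. Then $u(z_u)=1$. Taking $v=w/\|w\|_*$ shows that, for all $w\in X^*$,

$$\|w\|_*-w(z_u)\ge0,\qquad \big|w-\|w\|_*u\big|^2\le C_u\|w\|_*\big(\|w\|_*-w(z_u)\big). \tag{2}$$

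Round points determine the norm. Indeed, if $u$ is farthest from $-\lambda x$ with $\lambda>0$, then $u(x)\ge\|x\|-|u|^2/(2\lambda)$. Letting $\lambda\to\infty$ gives $\|x\|=\sup_{u\text{ round}}|u(x)|$.

Choose one round point from each pair $\pm u$. If the chosen points were linearly independent, then $x\mapsto(u(x))_u$ would be an isometry onto $\ell_\infty^d$. So they contain a minimal dependent set, which has at least three elements because no two of them are proportional. We obtain round points with

$$u_m=\sum_{j<m}c_ju_j,\qquad m\ge3,\quad\text{all }c_j\ne0,\quad u_1,\dots,u_{m-1}\text{ independent}. \tag{3}$$

Fix $v_1,v_2\in X$ with $u_j(v_l)=\mathbf 1\{j=l\}$ for $j,l\in\{1,2\}$. All these choices depend only on $X$.

**Grouping and Smoothing.** Rescale so that $R=1$. Partition $[B]$ into $N$ nonempty groups of size at most $k$, and give all inputs in a group the same value. This defines a statistic $T'$ of $N$ inputs that is $(1+\gamma)$-Lipschitz on the unit ball and has $\operatorname{bias}_1(T',1)<b$.

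Convolve $T'$ with a smooth probability density supported close enough to the origin. On $\{\|x\|_{\max}<3/4\}$, the result $\tilde T$ is smooth and $(1+\gamma)$-Lipschitz. It has norm at most $b$ there when at most one input is nonzero. Its Jacobian blocks $A_i:X\to X$ satisfy

$$\sum_iA_i=I,\qquad\sum_i\|A_i^*u\|_*\le1+\gamma\quad\text{whenever }\|u\|_*=1. \tag{4}$$

The first identity is translation equivariance. The second is the dual form of the Lipschitz bound.

Let $V(s,t)=sv_1+tv_2$ and $\rho=1/(2\|v_1\|+2\|v_2\|)$. Define

$$P(y)=\rho^{-1}(u_1,u_2)\big(\tilde T(\rho Vy_1,\dots,\rho Vy_N)\big).$$

Its Jacobian blocks are $M_i[j,l]=u_j(A_iv_l)$. So (F1) holds, and (F3) holds with bound $b/\rho$.

**Verifying (F2).** Fix a point of $Q^N$ and put

$$\delta_i=\sum_{j=1}^m\Big(\|A_i^*u_j\|_*-(A_i^*u_j)(z_{u_j})\Big).$$

By (2), every summand is nonnegative. By (4), $\sum_i\delta_i\le m\gamma$.

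Now fix $i$. Write $n_j=\|A_i^*u_j\|_*$, $n=\max_jn_j$, and $A_i^*u_j=n_ju_j+r_j$. By (2), $|r_j|\le C\sqrt{n\delta_i}$. Applying $A_i^*$ to (3) gives

$$\sum_{j<m}c_j(n_j-n_m)u_j=r_m-\sum_{j<m}c_jr_j .$$

Since the vectors $c_ju_j$ with $j<m$ are independent, $|n_j-n_m|\le C\sqrt{n\delta_i}$ for all $j$. We also have $M_i[j,l]=n_j\mathbf 1\{j=l\}+r_j(v_l)$. Therefore

$$\operatorname{dev}(M_i)+|n-M_i[1,1]|\le C\sqrt{n\delta_i}\le\theta n+\frac{C^2\delta_i}{4\theta}.$$

For $\theta\le1$ we have $\theta n\le\theta M_i[1,1]+|n-M_i[1,1]|$. Hence

$$\operatorname{dev}(M_i)\le\theta M_i[1,1]+\frac{C^2\delta_i}{4\theta}.$$

Summing over $i\in S$ proves (F2) with $C^2m\gamma/4$ in place of $\gamma$. ∎

### B.2 Proof of Lemma 4.4

Write $P=(f,g)$. Let $m_j$ be the maximum of $\|P(y)\|_\infty$ over $y\in Q^N$ with at most $j$ nonzero entries. Then $m_0\le m_1\le b$. Fix $2\le j\le N$, and consider configurations supported on a fixed set of $j$ indices.

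Move one of these entries, $y_i$, along a segment in $Q$ with velocity $(1,0)$, $(0,1)$ or $(1,1)$. The move lasts for time at most $1$. Let $\phi$ be $f$, $g$ or $f$, respectively. In each case $M_i[1,1]\le\phi'+\operatorname{dev}(M_i)$ along the segment. Integrating (F2) with $S=\{i\}$ and $\theta=1/32$ gives

$$\int\operatorname{dev}(M_i)\le\frac{2\theta m_j+\gamma/\theta}{1-\theta}\le\omega,\qquad\text{where }\omega=\frac{m_j}8+64\gamma .$$

Consequently, in either direction of travel:

- a horizontal move changes $g$ by at most $\omega$;
- a vertical move changes $f$ by at most $\omega$;
- a diagonal move changes $f-g$ by at most $\omega$.

Let $(s,t)$ and $(s',t')$ be two of the $j$ entries, and suppress the others from the notation. Put $p=(s,s)$ and $p'=(s',0)$. Two vertical moves, one diagonal move and one horizontal move give

$$\begin{aligned}
|f((s,t),(s',t'))-f(p,p')|&\le2\omega,\\
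|(f-g)(p,p')-(f-g)(0,p')|&\le\omega,\\
|g(p,p')-g(p,0)|&\le\omega .
\end{aligned}$$

So $f((s,t),(s',t'))$ is within $4\omega$ of $f(0,p')-g(0,p')+g(p,0)$. Each of these three terms has absolute value at most $m_{j-1}$. Exchanging the roles of the two coordinates gives the same bound for $g$.

Thus $m_j\le3m_{j-1}+4\omega$, that is, $m_j\le6m_{j-1}+512\gamma$. It follows that $m_j+103\gamma\le6(m_{j-1}+103\gamma)$, and induction completes the proof. ∎

### B.3 Proof of Lemma 4.5

Write $a\approx a'$ if $|a-a'|$ is at most an absolute constant times $\mathcal E$. The integral of $\operatorname{dev}(D\psi)$ over the square, or over any one side, is at most $5\mathcal E$. We may assume $f(0,0)=0$. Put $\lambda=f(1,0)$.

Integrating $\partial_2f$ along the vertical sides gives, uniformly in $t$,

$$f(0,t)\approx0,\qquad f(1,t)\approx\lambda. \tag{5}$$

Integrating $\partial_1g$ along the horizontal sides gives $g(s,1)-g(s,0)\approx g(0,1)-g(0,0)$, uniformly in $s$. The average of the left side over $s$ is $\iint\partial_2g\approx\iint\partial_1f\approx\lambda$, by (5). Hence, uniformly in $s$,

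$$g(s,1)-g(s,0)\approx\lambda. \tag{6}$$

Let $F(t)=\int_0^1f(s,t)\,ds$ and $\bar F=\int_0^1F$. Since $|F(t)-F(t')|\le\iint|\partial_2f|$, we have $F(t)\approx\bar F$ uniformly in $t$. Integration by parts gives

$$\int_0^1s\,\partial_1f(s,t)\,ds=f(1,t)-F(t)\approx\lambda-\bar F .$$

Averaging over $t$ and using (6), we get

$$\lambda-\bar F\approx\iint s\,\partial_1f\approx\iint s\,\partial_2g\approx\lambda/2 .$$

So $\bar F\approx\lambda/2$. Thus the integrals of $(f,\ s\,\partial_1f,\ \partial_1f)$ over every horizontal segment $[0,1]\times\{t\}$ are $\approx(\lambda/2,\lambda/2,\lambda)$. This covers the square and its two horizontal sides.

On the vertical side $s\in\{0,1\}$, (6) gives $\int\partial_1f\,dt\approx\int\partial_2g\,dt\approx\lambda$. Together with (5), this shows that the three integrals are $\approx(s\lambda,s\lambda,\lambda)$. Their average over the two vertical sides is again $\approx(\lambda/2,\lambda/2,\lambda)$.

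Finally, $\int t\,\partial_2f\,d\nu\approx0$. Hence $J\approx\lambda/2$, $K\approx\lambda/2$ and $W\approx\lambda$. ∎

### B.4 Proof of Lemma 4.6

Let $P$ be $(\gamma,b)$-flat, with first coordinate $P_1$. For $q\in(0,1]$ and $r\in[0,1]$, draw a random configuration as follows. Include each index in a set $S$ independently with probability $q$. Draw $\xi_1,\dots,\xi_N$ from $\nu$, independently of each other and of $S$. Set $y_i=r\xi_i$ for $i\in S$, and $y_i=0$ otherwise. Define

$$\Phi(q,r)=\mathbb E\,P_1(y).$$

This is a polynomial in $q$ whose coefficients are $C^1$ functions of $r$.

**A Differential Inequality.** Fix $q$ and $r>0$. Let $y^{i\to z}$ denote $y$ with its $i$-th entry replaced by $z$. Apply Lemma 4.5 to

$$\psi(\xi)=\frac1r\sum_{i=1}^N\mathbb E\,P(y^{i\to r\xi}),\qquad\text{for which}\qquad D\psi(\xi)=\sum_{i=1}^N\mathbb E\,M_i(y^{i\to r\xi}).$$

The entries of $y$ are independent. Differentiating the product measure in $q$, as in Russo's formula, gives the first identity below. Conditioning on $i\in S$ gives the other two:

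$$\partial_q\Phi=rJ,\qquad\partial_r\Phi=qK,\qquad\mathbb E\sum_{i\in S}M_i(y)[1,1]=qW. \tag{7}$$

Since $\operatorname{dev}$ is a seminorm, Jensen's inequality and (F2) give

$$q\,\mathcal E\le\mathbb E\sum_{i\in S}\operatorname{dev}(M_i(y))\le\theta qW+\frac\gamma\theta .$$

Take $\theta=\tau/(2C_0)$ with $\tau\in(0,1]$. Substitute $W\le2K+C_0\mathcal E$, and absorb the term $\theta C_0\mathcal E\le\mathcal E/2$ on the left. This gives

$$C_0\mathcal E\le2\tau K+\frac{4C_0^2\gamma}{\tau q}. \tag{8}$$

Combining (7) and (8) with $J\le K+C_0\mathcal E$, we obtain, for every $\tau\in(0,1]$,

$$q\,\partial_q\Phi-(1+2\tau)\,r\,\partial_r\Phi\le\frac{4C_0^2\gamma\,r}{\tau}. \tag{9}$$

**Integrating along a Curve.** For $q\in[1/N,1]$, set

$$\tau(q)=(Nq)^{-1/2},\qquad r(q)=\frac{\exp(4\tau(q)-4)}{Nq}.$$

Then $r(1/N)=1$ and $e^{-4}/(Nq)\le r(q)\le1/(Nq)$. Also $q\,r'(q)=-(1+2\tau(q))\,r(q)$. By (9),

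$$\frac d{dq}\Phi(q,r(q))\le\frac{4C_0^2\gamma\,r(q)}{q\,\tau(q)}\le4C_0^2\gamma\,N^{-1/2}q^{-3/2}.$$

Integrating from $1/N$ to $1$ yields

$$\Phi(1,r(1))\le\Phi(1/N,1)+8C_0^2\gamma. \tag{10}$$

**The Two Endpoints.** At $q=1/N$, we have $\mathbb E\,6^{|S|}=(1+5/N)^N\le e^5$. So Lemma 4.4 gives

$$\Phi(1/N,1)\le e^5(b+103\gamma). \tag{11}$$

At $q=1$, (F1) and (7) give $W=1$. By Lemma 4.5 and (8) with $\tau=1$,

$$1\le2K+C_0\mathcal E\le4K+4C_0^2\gamma.$$

Thus $\partial_r\Phi(1,r)=K\ge1/4-C_0^2\gamma$ for every $r\in(0,1]$. Since $\Phi(1,0)\ge-b$ and $e^{-4}/N\le r(1)\le1$,

$$\Phi(1,r(1))\ge\frac{e^{-4}}{4N}-b-C_0^2\gamma. \tag{12}$$

Together, (10)–(12) give

$$\frac{e^{-4}}{4N}\le(1+e^5)\,b+(103e^5+9C_0^2)\,\gamma .\qquad∎$$

## C Proof of Section 5

The real median satisfies $\operatorname{med}(\lambda a)=\lambda\operatorname{med}(a)$ for every real $\lambda$. So a $G$-space is closed under the pointwise median, which is a 1-Lipschitz, exactly $k$-robust statistic.

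Conversely, let $T$ be such a statistic on a Banach space $X$. Let $\Omega$ be the weak\* closure of the set of extreme points of the dual unit ball. It is compact. By the Krein–Milman theorem, evaluation embeds $X$ isometrically as a closed subspace of $C(\Omega)$.

**Step 1: $T$ Acts Pointwise.** We claim that, for all $\phi\in\Omega$,

$$|\phi(T(x))-\phi(T(y))|\le\max_i|\phi(x_i-y_i)|. \tag{13}$$

By weak\* continuity, it suffices to treat an extreme point $\phi$. For $h\in X^B$, put

$$p(h)=\sup_{x\in X^B,\ t>0}\frac{\phi(T(x+th)-T(x))}t .$$

The functional $p$ is sublinear, with $p(h)\le\|h\|_{\max}$ and $p(z,\dots,z)=\phi(z)$.

Fix $h$. The Hahn–Banach theorem gives a linear functional $\ell\le p$ with $\ell(h)=p(h)$. Write $\ell(h')=\sum_i\phi_i(h_i')$. Then $\sum_i\|\phi_i\|_*\le1$ and $\sum_i\phi_i=\phi$. Since $\phi$ is extreme and has norm one, $\phi_i=a_i\phi$ with $a_i\ge0$ and $\sum_ia_i=1$. Hence $p(h)\le\max_i\phi(h_i)$, which proves (13).

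For each nonzero $\phi\in\Omega$, (13) gives a 1-Lipschitz function $t_\phi:\ell_\infty^B\to\mathbb R$ with

$$\phi(T(x))=t_\phi(\phi(x_1),\dots,\phi(x_B)).$$

By exact robustness, $t_\phi(a)=s$ whenever at least $B-1$ entries of $a$ equal $s$.

**Step 2: Linear Independence.** We claim that nonzero, pairwise non-proportional elements of $\Omega$ are linearly independent. Otherwise there is a minimal relation $\phi_m=\sum_{j<m}c_j\phi_j$, with $m\ge3$, all $c_j\neq0$, and $\phi_1,\dots,\phi_{m-1}$ independent.

Given $a,a'\in\mathbb R^B$, choose $x_i$ with $c_1\phi_1(x_i)=a_i$, $c_2\phi_2(x_i)=a'_i$, and $\phi_j(x_i)=0$ for $2<j<m$. Evaluating the relation at $T(x)$ gives

$$t_{\phi_m}(a+a')=c_1t_{\phi_1}(a/c_1)+c_2t_{\phi_2}(a'/c_2).$$

Setting $a'=0$ or $a=0$ identifies the two terms on the right as $t_{\phi_m}(a)$ and $t_{\phi_m}(a')$. So $t_{\phi_m}$ is additive. But it vanishes on each standard basis vector and equals $1$ on their sum, a contradiction.

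**Step 3: Interpolation.** The space $X$ is contained in the $G$-space

$$Y=\{f\in C(\Omega):\ f(\phi)=\lambda f(\phi')\text{ whenever }\phi,\phi'\in\Omega,\ \lambda\in\mathbb R,\ \phi=\lambda\phi'\}.$$

We show that $X$ is dense in $Y$, using the induction of Baker and Pixley [BP75].

Fix $f\in Y$ and $\varepsilon>0$. By Step 2, on every finite subset of $\Omega$, the function $f$ agrees with some element of $X$. For $x\in X$, let

$$U_x=\{\phi\in\Omega:|\phi(x)-f(\phi)|<\varepsilon\}.$$

The open sets $U_x^{B-1}$ therefore cover the compact space $\Omega^{B-1}$. Take a finite subcover, and partition $\Omega$ into finitely many nonempty cells according to membership in the chosen sets $U_x$.

We claim that, for any $n$ cells, some element of $X$ is within $\varepsilon$ of $f$ on their union. For $n\le B-1$, pick a point in each cell. One chosen $U_x$ contains all these points, and hence all these cells.

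For $n\ge B$, induction gives, for each $i\in[B]$, an element $x_i$ that works on all of the $n$ cells except possibly the $i$-th. For each $\phi$ in the union, at least $B-1$ of the numbers $\phi(x_i)$ are within $\varepsilon$ of $f(\phi)$. By Step 1, so is $\phi(T(x_1,\dots,x_B))$. (If $\phi=0$, both values are zero.) This proves the claim.

Taking all the cells shows that $X$ is dense in $Y$. Since $X$ is closed, $X=Y$. ∎

## D Proof of Section 6

### D.1 Proof of Lemma 6.2

The function $f_i-\frac\mu2\|\cdot\|^2$ is convex and $2h$-smooth. The standard co-coercivity inequality for its gradient says exactly that $x\mapsto\nabla f_i(x)-ax$ is $h$-Lipschitz. By translation equivariance,

$$\mathcal G(x)-ax=T\big(\nabla f_1(x)-ax,\dots,\nabla f_B(x)-ax\big).$$

This proves the Lipschitz claim, and shows that the infimum is at least $a-h\operatorname{Lip}(T)$.

For the reverse inequality, take $g,g'\in X^B$ with $\|T(g')-T(g)\|=\ell\,\|g'-g\|_{\max}>0$. Define $\delta$ by $T(g')-T(g)=-h\ell\,\delta$, so that $\|g'-g\|_{\max}=h\|\delta\|$. For each $i$, there is a symmetric matrix $H_i$ of operator norm at most $h$ with $H_i\delta=g'_i-g_i$. A multiple of a reflection or of the identity will do. The quadratics

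$$f_i(x)=\langle g_i,x\rangle+\tfrac12\langle x,(aI+H_i)x\rangle \tag{14}$$

are $\mu$-strongly convex and $\beta$-smooth. They satisfy $\nabla f_i(0)=g_i$ and $\nabla f_i(\delta)=g_i'+a\delta$. Hence

$$\mathcal G(\delta)-\mathcal G(0)=(a-h\ell)\,\delta. \tag{15}$$

Taking the supremum of $\ell$ over all pairs $g,g'$ completes the proof. ∎

### D.2 Proof of Theorem 6.1

By Lemma 6.2, $T$ preserves monotonicity at condition number $\kappa$ if and only if

$$\operatorname{Lip}(T)\le\frac ah=1+\frac2{\kappa-1}.$$

Algorithm 1 has $\operatorname{Lip}(T)\le1+96\alpha$, and every $k$-robust statistic has $\operatorname{Lip}(T)\ge1+c\alpha$. This proves part 1.

For part 2, take $\mu=0$, so that $a=h=\beta/2$. The step equals $(1-\eta a)x-\eta(\mathcal G(x)-ax)$. Its Lipschitz constant is at most

$$1+\frac{\eta\beta}2(\operatorname{Lip}(T)-1)\le1+48\alpha\eta\beta .$$

For part 3, take $\mu=0$ and choose $g,g'$ in the preceding proof with $\ell\ge1+c\alpha/2$. After translating both tuples by the same vector, we may assume $T(g)=0$. Fix any $s_0>0$ and put

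$$s_t=\big(1+\eta\beta(\ell-1)/2\big)^ts_0 .$$

Start at $x_0=0$ and $y_0=s_0\delta$. At step $t$, use the losses (14) with $s_tg_i$ in place of $g_i$. By homogeneity and (15), the aggregated gradient is $0$ at the origin and $-\frac\beta2(\ell-1)s_t\delta$ at $s_t\delta$. Induction gives $x_t=0$ and $y_t=s_t\delta$. Since $\eta\beta(\ell-1)/2\ge c\alpha\eta\beta/4$, the claim follows. ∎
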